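# Frozen-Barrier Method and the Constraint-Oracle Complexity of Nonconvex Optimization on Polyhedra and Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often a method for smooth nonconvex optimization must consult a convex feasible set. Suppose that the set has a $\nu$-self-concordant barrier that is bounded below, and that a well-centered initial point with objective gap at most $\Delta$ is given. A feasible method is introduced that reaches dual residual $\varepsilon$ and complementarity residual $\tau\le\Delta$ with $O(\nu\Delta/\tau)$ barrier evaluations, whatever $\varepsilon$ is. For Lipschitz gradients and $\tau=\varepsilon$, it uses $O(\varepsilon^{-2})$ gradients but only $O(\varepsilon^{-1})$ factorizations. On a polytope with $p$ constraints, one factorization and $O(p\Delta/\tau)$ rank-one updates suffice. In a high-dimensional oracle model, and for $\varepsilon$ small enough relative to $\sqrt\tau$, the order $\nu\Delta/\tau$ is shown to be optimal, even among randomized methods that may compute exact projections or solve arbitrary constrained subproblems. For polyhedra with free variables, the lower bound holds up to a logarithmic factor.

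**Key words:** Linearly constrained optimization, nonconvex optimization, projections, self-concordant barriers, lower complexity bounds.

## 1 Introduction

Projected gradient methods, including the Spectral Projected Gradient method [5], compute one projection for each gradient. On a box this cost is negligible. On a general polytope every projection is a quadratic program.

Andretta, Birgin and Martínez [1] attacked this difficulty by discarding distant constraints and by placing cheap internal iterations between consecutive projections. Their declared aim was to project as seldom as possible. They proved finite termination, but gave no bound on the number of projections, which still took more than 90% of the running time in their largest tests. Their design raises a basic question. *If unconstrained iterations are freely available, how many times must a method deal with the constraints?*

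For general nonconvex objectives, the known bounds make this number as large as the number of iterations. Regularization methods [7] and active-set methods [3, 4] may solve $O(\varepsilon^{-2})$ constrained subproblems with first derivatives and $O(\varepsilon^{-3/2})$ with second derivatives. Barrier methods [8, 11] have the same exponents and use a new barrier Hessian at each iteration. If the set is accessible only through projections and the dimension is unrestricted, deterministic methods need $\Omega(\varepsilon^{-2})$ projections [18]. The exception, and the result closest to ours, is Ye's potential reduction method [17]. For *quadratic* objectives it takes roughly $(n/\varepsilon)\log(1/\varepsilon)$ iterations.

We answer the question by separating the tolerance $\varepsilon$ on the gradient of the Lagrangian from the tolerance $\tau$ on complementarity. Let $\nu$ be the parameter of a barrier that is bounded below, and let $\Delta\ge\tau$ bound the objective gap at a well-centered initial point.

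1. $O(\nu\Delta/\tau)$ barrier evaluations suffice, with no other access to the constraints (Theorem 4.1). Neither $\varepsilon$ nor any Lipschitz constant appears in this bound. If the $q$-th derivative of the objective is Lipschitz and $\tau$ is at least of order $\nu\varepsilon^{(q+1)/q}$, the number of objective evaluations has the optimal unconstrained order $\varepsilon^{-(q+1)/q}$ (Theorem 4.2).

2. On a polytope with $p$ constraints and with a Lipschitz gradient, each iteration can be reduced to back-substitutions and a ratio test. The whole run needs $O(p\Delta/\tau)$ rank-one updates of one factorization (Theorem 5.1). Nondegeneracy is not assumed.

3. In a high-dimensional oracle model, $\Omega(\nu\Delta/\tau)$ calls to the constraints are necessary once $\tau$ exceeds a $\nu$-dependent multiple of $\varepsilon^{(q+1)/q}$ (Theorem 6.1). The method may be randomized, and a single call may return a global minimizer of any model on the feasible set. For polyhedra a logarithmic factor is lost.

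In this range, therefore, an exact projection is worth no more in the worst case than one barrier Hessian. Moreover, the factor $\nu$ cannot be replaced by the $\sqrt\nu$ of convex interior-point theory. The saving depends on the stopping test. It occurs for the criticality measure of [7], whereas for the norm of the projected gradient, with Lipschitz gradients, the order $\varepsilon^{-2}$ cannot be improved (Section 6.5).

The method keeps the architecture of [1], with a Dikin ellipsoid in place of the current face. The barrier is replaced by a fixed quadratic that overestimates it, and the excess pays for the next barrier evaluation. Counting ellipsoids by a potential follows [17]. Reuse of outdated barrier information goes back to Karmarkar [12], and was used to avoid projections in online convex optimization in [9]. The internal steps are those of [2]. The lower bound borrows hidden chains, random rotations and soft projections from [6]. Its new ingredient is a family of sets on which a decrease of order $\tau/\nu$ in the objective forces a new call.

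Section 2 fixes the problem and the oracles. Section 3 describes the algorithms and Section 4 proves the upper bounds. Section 5 treats the linear algebra. The lower bound occupies Section 6, and Section 7 lists what remains open.

**Notation**

The Euclidean norm is $\|\cdot\|$ and $P_\Omega$ is the Euclidean projection onto $\Omega$. The letters $c,C,c_0,c_1,\dots$ stand for positive absolute constants. Arithmetic is exact.

## 2 Statement of the problem

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $f$ be continuously differentiable on a neighborhood of $\Omega$. We consider

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega. \tag{1}$$

A point $x^0\in\operatorname{int}\Omega$ with $f(x^0)-\inf_\Omega f\le\Delta$ is given. The main example is

$$\Omega=\{x \mid s_i(x)\equiv b_i-(a^i)^Tx\ge0,\ i=1,\dots,p\}. \tag{2}$$

Following the two-tolerance criterion of [14], we call $x\in\Omega$ an *$(\varepsilon,\tau)$-KKT point* if there is $v\in\mathbb R^n$ such that

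$$\|\nabla f(x)+v\|\le\varepsilon\quad\text{and}\quad v^T(y-x)\le\tau\ \text{ for all } y\in\Omega. \tag{3}$$

In case (2), the second condition says that $v=\sum_i\lambda_ia^i$ with $\lambda\ge0$ and $\sum_i\lambda_is_i(x)\le\tau$. Condition (3) implies

$$\nabla f(x)^T(y-x)\ge-\tau-\varepsilon\|y-x\|\quad\text{for all } y\in\Omega. \tag{4}$$

Two common measures fit this scheme. The measure of [7] is

$$\chi(x)=\max\{\nabla f(x)^T(x-y)\mid y\in\Omega,\ \|y-x\|\le1\}.$$

Inequality (4) gives $\chi(x)\le\varepsilon+\tau$, and $\chi(x)\le\varepsilon$ gives (4) with $\tau=\varepsilon$. The projected gradient $g_P(x)=P_\Omega(x-\nabla f(x))-x$ satisfies $\nabla f(x)^Tg_P(x)\le-\|g_P(x)\|^2$, so (4) gives $\|g_P(x)\|\le\varepsilon+\sqrt\tau$.

Let $B$ be a $\nu$-self-concordant barrier for $\Omega$, with $\nu\ge1$. That is, $B$ is convex and $C^3$ on $\operatorname{int}\Omega$, tends to infinity at the boundary, and satisfies

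$$|D^3B(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\nabla B(x)^Th|\le\sqrt\nu\,\|h\|_x,$$

where $\|h\|_x^2=h^T\nabla^2B(x)h$. We assume that

$$\Gamma\equiv B(x^0)-\inf B<\infty,$$

and call $x^0$ *well centered* if $\Gamma\le\nu$. For a polytope (2) one may take $B=-\sum_i\ln s_i$ and $\nu=p$. The barrier of [13] has parameter $n$ times a power of $\log p$.

We use three standard facts [15, Sections 4.1 and 4.2]. For $x,x'\in\operatorname{int}\Omega$ and $y\in\Omega$,

$$\|h\|_x\le\tfrac12\ \Longrightarrow\ x+h\in\operatorname{int}\Omega\ \text{ and }\ B(x+h)\le B(x)+\nabla B(x)^Th+\|h\|_x^2, \tag{5}$$

$$(\nabla B(x')-\nabla B(x))^T(x'-x)\ge\frac{\|x'-x\|_x^2}{1+\|x'-x\|_x}, \tag{6}$$

$$\nabla B(x)^T(y-x)\le\nu. \tag{7}$$

The Hessian may be singular. Its kernel is then a fixed subspace along which $\Omega$ and $B$ are invariant [16], and (5)–(7) remain valid.

Given $\bar x\in\operatorname{int}\Omega$, define the *frozen barrier* and its region by

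$$Q(x)=B(\bar x)+\nabla B(\bar x)^T(x-\bar x)+2\|x-\bar x\|_{\bar x}^2,\qquad E=\{x\mid\|x-\bar x\|_{\bar x}\le\tfrac18\}. \tag{8}$$

**Lemma 2.1.** *Let $x\in E$. Then $x\in\operatorname{int}\Omega$ and:*

1. *$Q(x)\ge B(x)+\|x-\bar x\|_{\bar x}^2$.*
2. *$\nabla Q(x)^T(y-x)\le3\nu$ for all $y\in\Omega$.*

*Proof.* The inclusion and the first item follow from (5). Let $y\in\Omega$ and $r=\|y-\bar x\|_{\bar x}$. We claim that

$$\nabla B(\bar x)^T(y-\bar x)+r/2\le\nu+\sqrt\nu+\tfrac12. \tag{9}$$

This is clear if $r\le1$. Otherwise put $e=(y-\bar x)/r$, $x'=\bar x+e$ and $a=\nabla B(\bar x)^Te+\frac12$. The point $x'$ is interior, and (6) gives $\nabla B(x')^Te\ge a$. By (7),

$$(r-1)a\le\nabla B(x')^T(y-x')\le\nu.$$

The left side of (9) equals $ra$, and $a\le\sqrt\nu+\frac12$. This proves (9).

Now let $h=x-\bar x$. Since $4\|h\|_{\bar x}\le\frac12$,

$$\begin{aligned}\nabla Q(x)^T(y-x)&=\nabla B(\bar x)^T(y-\bar x)+4h^T\nabla^2B(\bar x)(y-\bar x)-\nabla B(\bar x)^Th-4\|h\|_{\bar x}^2\\&\le\nabla B(\bar x)^T(y-\bar x)+r/2+\sqrt\nu/8\ \le\ 3\nu.\qquad\square\end{aligned}$$

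We count two resources. An *evaluation* returns the value and derivatives of $f$ at one point. A *constraint call* is either of the following operations.

- A *barrier call* at $x$ tells whether $x\in\operatorname{int}\Omega$ and, if so, returns the value and derivatives of $B$ at $x$.
- A *subproblem call* receives a function $M:\mathbb R^n\to\mathbb R\cup\{\infty\}$ with compact sublevel sets. It returns the lexicographically first global minimizer of $M$ on $\Omega$, or reports that $M\equiv\infty$ on $\Omega$. In case (2) it also returns the constraints active at the minimizer.

Projections onto $\Omega$ in any metric, trust-region and regularized Newton subproblems, and ratio tests are all subproblem calls.

For an integer $q\ge1$, let $\mathcal P(q,L,\Delta,\nu)$ be the class of problems as above in which $x^0$ is well centered and the $q$-th derivative of $f$ is $L$-Lipschitz on $\Omega$, with $L>0$. Under this Lipschitz condition, the Taylor polynomial $\mathcal T_x$ of order $q$ at $x$ satisfies, for $x,y\in\Omega$,

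$$|f(y)-\mathcal T_x(y)|\le L\|y-x\|^{q+1},\qquad\|\nabla f(y)-\nabla\mathcal T_x(y)\|\le L\|y-x\|^q. \tag{10}$$

## 3 Main Algorithm

The method applies an unconstrained algorithm to $f$ plus a small multiple of $Q$. It returns to the constraints only when an iterate reaches the boundary of $E$. In an active-set method, stationarity within a face must be followed by a test for leaving the face. Here stationarity within $E$ already solves the problem.

**Algorithm 3.1. (Main Algorithm)**

Let $\varepsilon>0$ and $\tau>0$ be given.

**Step 1.** Set $\mu=\tau/(3\nu)$ and $k\leftarrow0$.

**Step 2.** Make a barrier call at $\bar x=x^k$. Define $Q$ and $E$ by (8), and set $\varphi=f+\mu Q$.

**Step 3.** If $\|\nabla\varphi(x^k)\|\le\varepsilon$, stop.

**Step 4.** Obtain $x^{k+1}$ from the Internal Algorithm and set $k\leftarrow k+1$. If $x^k$ is on the boundary of $E$, go to Step 2. Otherwise go to Step 3.

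The requirements on the Internal Algorithm are modeled on those of [1].

**Assumption A1**

- *Each internal iteration yields $x^{k+1}\in E$ with $\varphi(x^{k+1})\le\varphi(x^k)$.*
- *For fixed $\varphi$ and $E$, the Internal Algorithm cannot generate an infinite sequence in $\operatorname{int}E$ along which $\|\nabla\varphi\|>\varepsilon$.*

If $E$ is bounded, steepest descent with Armijo backtracking, truncated at the boundary of $E$, has these properties. The following choice also gives an evaluation bound.

**Algorithm 3.2. (Internal Iteration of Order $q$)**

**Step 1.** Define $M_k(x)=\mathcal T_{x^k}(x)+2L\|x-x^k\|^{q+1}+\mu Q(x)$.

**Step 2.** Find $x^{k+1}\in E$ with $M_k(x^{k+1})\le M_k(x^k)$ such that either $x^{k+1}$ is on the boundary of $E$ or $\|\nabla M_k(x^{k+1})\|\le\varepsilon/2$.

**Theorem 3.1.** *Assume (10). Then Algorithm 3.2 is well defined and satisfies Assumption A1. If $x^{k+1}\in\operatorname{int}E$ and $\|\nabla\varphi(x^{k+1})\|>\varepsilon$, then*

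$$\varphi(x^k)-\varphi(x^{k+1})\ge L^{-1/q}\left(\frac{\varepsilon}{4q+6}\right)^{(q+1)/q}. \tag{11}$$

*Proof.* The function $M_k$ is coercive on $E$, and a minimizer on $E$ is admissible at Step 2. Let $\ell=\|x^{k+1}-x^k\|$. By (10),

$$\varphi(x^{k+1})\le M_k(x^{k+1})-L\ell^{q+1}\le\varphi(x^k)-L\ell^{q+1}.$$

If $x^{k+1}\in\operatorname{int}E$, then (10) also gives

$$\|\nabla\varphi(x^{k+1})\|\le\varepsilon/2+(2q+3)L\ell^q.$$

These inequalities imply (11). By Lemma 2.1, $\varphi$ is bounded below on $E$, so Assumption A1 holds. □

## 4 Convergence

The first theorem needs only continuous differentiability of $f$.

**Theorem 4.1.** *Under Assumption A1, all the iterates of Algorithm 3.1 lie in $\operatorname{int}\Omega$, and the algorithm stops at an $(\varepsilon,\tau)$-KKT point. The number $N_c$ of constraint calls satisfies*

$$N_c\le1+192\,\frac{\nu\Delta}{\tau}+64\,\Gamma.$$

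*Proof.* Strict feasibility follows from Lemma 2.1. Consider the value of the current function $\varphi$ at the current iterate. It starts at $f(x^0)+\mu B(x^0)$ and, by Lemma 2.1, is never below $\inf_\Omega f+\mu\inf B$. Its total decrease is thus at most $\Delta+\mu\Gamma$.

Internal iterations do not increase this value. When the algorithm returns to Step 2, the old frozen barrier satisfies $Q(x^k)\ge B(x^k)+1/64$, while the new one satisfies $Q(x^k)=B(x^k)$. So the value drops by at least $\mu/64$, and there are at most $64(\Delta/\mu+\Gamma)$ returns.

By Assumption A1, the algorithm stops after the last execution of Step 2. At the final point, $v=\mu\nabla Q(x^k)$ satisfies (3), by Step 3 and the second item of Lemma 2.1. □

**Theorem 4.2.** *Assume (10) and use Algorithm 3.2 at Step 4. Then the number of iterations, each of which needs one evaluation, is at most*

$$N_c+(4q+6)^{(q+1)/q}\,L^{1/q}(\Delta+\mu\Gamma)\,\varepsilon^{-(q+1)/q}.$$

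*Proof.* Exactly $N_c-1$ iterations end on the boundary of $E$. Every other iteration, except possibly the last one, satisfies (11). The total decrease is at most $\Delta+\mu\Gamma$. □

## 5 Implementation

Throughout this section $q=1$.

### 5.1 Linear Algebra

The model $M_k$ is now a strictly convex quadratic. We solve

$$(4LI+\mu\nabla^2Q)\,d^k=-\nabla\varphi(x^k) \tag{12}$$

and set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in[0,1]$ with $x^k+td^k\in E$. By convexity, this point is admissible in Algorithm 3.2.

The matrix in (12) changes only at Step 2 of Algorithm 3.1. Hence the run needs $N_c$ Cholesky factorizations. Apart from these and the barrier calls, an iteration costs one gradient and $O(n^2)$ operations, however many constraints define $\Omega$.

### 5.2 One Constraint at a Time

Let $\Omega$ be a polytope (2), with $B=-\sum_i\ln s_i$ and $\mu=\tau/(3p)$. Each logarithm can be frozen separately. Keep reference slacks $\delta_i>0$, initially $\delta_i=s_i(x^0)$, and put $\eta_i(x)=s_i(x)/\delta_i-1$. Replace (8) by

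$$Q(x)=\sum_{i=1}^p\left[-\ln\delta_i-\eta_i(x)+2\eta_i(x)^2\right],\qquad E=\{x\mid|\eta_i(x)|\le\tfrac14\ \text{for all } i\}.$$

On a return to Step 2, *reset* $\delta_i\leftarrow s_i(x^k)$ only for the indices with $|\eta_i(x^k)|=\frac14$. The steplength $t_k$ now comes from a ratio test, and each reset is a rank-one change of the matrix in (12).

**Theorem 5.1.** *Let $\Omega$ be a polytope (2) on which $\nabla f$ is $L$-Lipschitz. The variant above stops at an $(\varepsilon,\tau)$-KKT point after*

$$N_r\le48\,p\Delta/\tau+16\,\Gamma$$

*resets and at most $1+N_r+100L(\Delta+\mu\Gamma)\varepsilon^{-2}$ iterations. Apart from gradients, it uses $O(pn^2)$ operations at the start, $O(pn)$ per iteration and $O(n^2)$ per reset.*

*Proof.* For $|\eta|\le\frac14$ we have $-\ln(1+\eta)\le-\eta+\eta^2$. So, on $E$, the $i$-th term of $Q$ is at least $-\ln s_i+\eta_i^2$. Hence $Q\ge B$ on $E$, and each reset lowers $\varphi(x^k)$ by at least $\mu/16$. The two counts follow as in Theorems 3.1, 4.1 and 4.2.

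On $E$ we have $\mu\nabla Q=\sum_i\lambda_ia^i$, where

$$\lambda_i=\mu(1-4\eta_i)/\delta_i\ge0,\qquad\lambda_is_i=\mu(1-4\eta_i)(1+\eta_i)\le\tfrac32\mu.$$

Thus $\sum_i\lambda_is_i\le\tau$, and (3) holds at termination. A Cholesky factor can be updated after a rank-one change in $O(n^2)$ operations [10]. □

For example, let $\tau=\varepsilon\le\min\{\Delta,L/p\}$ and let $x^0$ be well centered. After the initial factorization, the whole run costs $O(pn\,L\Delta\varepsilon^{-2})$ operations. This is the worst-case iteration count of the projected gradient method, multiplied by the cost of one product with a dense constraint matrix.

## 6 Worst-Case Problems

**Theorem 6.1.** *There are absolute constants $c,C>0$ and constants $K(q,\nu)\ge\nu$ with the following property. Assume that*

$$\nu\ge C,\qquad K(q,\nu)\,L^{-1/q}\varepsilon^{(q+1)/q}\le\tau\le\Delta/C, \tag{13}$$

*and let $T\ge\nu\Delta/\tau$. Then, in a sufficiently large dimension $n$:*

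1. *For every randomized algorithm that makes at most $T$ evaluations and fewer than $c\,\nu\Delta/\tau$ constraint calls, there is a problem in $\mathcal P(q,L,\Delta,\nu)$ on which, with probability at least $3/4$, its output is not a feasible point satisfying (4).*
2. *If $\nu\ge C\ln T$, the same is true with $\Omega$ a polyhedron and with $c\,\nu\Delta/(\tau\ln T)$ in place of $c\,\nu\Delta/\tau$.*

*The objective is $C^\infty$ on $\mathbb R^n$. Evaluations may be made at infeasible points and may return derivatives of all orders.*

The problems have $J$ stages. At stage $j$ the objective pulls one of $m$ blocks of variables along a vector $\sigma_j$. A constraint then forces that block along a second vector $\kappa_j$, and the objective reveals the next stage only at points aligned with $\kappa_j$. A stage lowers the objective by only $O(1/m)$ on average. Nevertheless, the blocks share a common budget, and moving the budget to the current block is a descent direction with slope of order one.

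Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. The integers $J\ge m\ge1$, $d$ and $D$ are chosen in Section 6.4.

### 6.1 The Feasible Sets

Let $Y\subset\mathbb R^d$ be the unit ball for item 1, and the cube $[-d^{-1/2},d^{-1/2}]^d$ for item 2. Let $\sigma_j,\kappa_j\in\{\pm d^{-1/2}\}^d$, $j=1,\dots,J$, satisfy

$$\sigma_j^T\sigma_l\le\tfrac14,\qquad\kappa_j^T\kappa_l\le\tfrac14\qquad(j\ne l). \tag{14}$$

Then $\|\sigma_j+\sigma_l\|\le\sqrt{5/2}$, and $1.01\sqrt{5/2}<13/8$. Consequently,

$$\|e\|\le1.01\ \Longrightarrow\ \sigma_j^Te\ge\tfrac{13}{16}\ \text{ for at most one } j, \tag{15}$$

and likewise for the vectors $\kappa_j$.

For $z=(z',z'')\in\mathbb R^d\times\mathbb R^d$, define

$$\xi_j(z)=32(1-\sigma_j^Tz')-(1-\kappa_j^Tz''),\qquad Z=\{z\in Y\times Y\mid\xi_j(z)\ge0,\ j=1,\dots,J\}.$$

Observe that

$$z\in Y\times Y,\quad\sigma_j^Tz'\le\tfrac78\ \Longrightarrow\ \xi_j(z)\ge2. \tag{16}$$

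In particular, $0\in\operatorname{int}Z$ and $(\sigma_j,\kappa_j)\in Z$ for all $j$.

The variables are $x=(w,r_1,y_1,\dots,r_m,y_m)$, with $w\in\mathbb R^D$, $r_i\in\mathbb R$ and $y_i\in\mathbb R^{2d}$. Put

$$\Omega=\Big\{x\ \Big|\ r_i\ge\tfrac1{2m}\text{ and }y_i\in r_iZ\text{ for all }i,\ \ \sum_ir_i\le1\Big\},$$

and write $z_i=y_i/r_i$. This set is closed and convex, and it is a polyhedron when $Y$ is the cube. The point $x^0$ has $w=0$, $y_i=0$ and $r_i=3/(4m)$.

Let $\Psi_0$ be the usual logarithmic barrier of $Y\times Y$. Its parameter is $\nu_0=2$ for the ball and $\nu_0=4d$ for the cube. In both cases it is minimized at $0$ and $\nabla^2\Psi_0\succeq2I$. Define $\psi$ on $(0,\infty)$ by $\psi''(s)=(1-S(2s-1))/s^2$ and $\psi=0$ on $[1,\infty)$.

**Lemma 6.1.** *For suitable absolute constants $c_1,c_2\ge1$, the function $\Psi=c_1(\Psi_0+\sum_j\psi\circ\xi_j)$ is a barrier for $Z$ with parameter $\nu_1=c_2\nu_0$. Moreover,*

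$$B(x)=\sum_{i=1}^m\Big[400\big(\Psi(z_i)-2\nu_1\ln r_i\big)-\ln\big(r_i-\tfrac1{2m}\big)\Big]-\ln\Big(1-\sum_ir_i\Big)$$

*is a barrier for $\Omega$ with parameter $802m\nu_1$, and $\Gamma\le802m\nu_1$.*

*Proof.* The function $\psi$ is convex and nonnegative, and on $(0,\frac12]$ it is $-\ln s$ plus an affine function. Hence $\psi'^2/(1+\psi'')$ and $|\psi'''|/(1+\psi'')^{3/2}$ are bounded.

By (15) and (16), near any point of $\operatorname{int}Z$ at most one term $\psi\circ\xi_j$ is nonzero. Let $\Psi_1=\Psi_0+\psi\circ\xi_j$. Since $\|\nabla\xi_j\|\le33$ and $\nabla^2\Psi_0\succeq2I$,

$$(1+\psi'')(\nabla\xi_j^Th)^2=O(h^T\nabla^2\Psi_1h).$$

It follows that

$$|D^3\Psi_1[h,h,h]|=O\big((h^T\nabla^2\Psi_1h)^{3/2}\big),\qquad(\nabla\Psi_1^Th)^2=O(\nu_0\,h^T\nabla^2\Psi_1h),$$

with absolute constants. Multiplying by a large $c_1$ gives the first claim.

By [16, Proposition 5.1.4], $400(\Psi(y/r)-2\nu_1\ln r)$ is an $800\nu_1$-self-concordant barrier for the cone $\{(r,y)\mid r\ge0,\ y\in rZ\}$. Parameters add, so $B$ has parameter $800m\nu_1+m+1$. Finally, $\Psi$ is minimized at $0$, and the arithmetic-geometric mean inequality gives

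$$\Gamma\le800m\nu_1\ln\tfrac43+(m+1)\ln2.\qquad\square$$

### 6.2 The Objective Functions

We use the following $C^\infty$ functions of one variable.

- $A(t)=S(t-4)$ and $H(t)=S(t-3)-S(t-5)$.
- $P\ge0$ vanishes outside $[-3,3]$, and $P'=1$ on $[-2,2]$.
- $U(0)=0$ and $U'(t)=-(c_0+1)[S(-t-1)+S(t-1)-S(t-6)]$.
- $V$ maps $[-1,1]$ into $[0,1]$, and $V(\alpha)=(1-2^{-9}-\alpha)/2$ for $\alpha\le1-2^{-8}$.

The constant $c_0$ is fixed in (19) below. Note that $U=0$ on $[-1,1]$ and $U\ge-5(c_0+1)$.

Stage $j$ uses the block $i(j)\in\{1,\dots,m\}$ with $i(j)\equiv j\pmod m$. With $i=i(j)$, put

$$\alpha_j=\sigma_j^Tz_i',\qquad\beta_j=\kappa_j^Tz_i'',\qquad\gamma_j=S(16\beta_j-13),\qquad h_j=r_iV(\alpha_j)+\sum_{l>i}r_l+\frac im.$$

On $\Omega$ we have

$$0\le h_j\le2,\qquad h_{j+1}-h_j\le1/m. \tag{17}$$

For $i(j)<m$ the second inequality follows from $0\le V\le1$. For $i(j)=m$ it follows from $h_j\ge1$ and $h_{j+1}\le1+1/m$.

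To define these quantities on the whole space, take a smooth function $\zeta$ of $r$, $\|y'\|^2$ and $\|y''\|^2$ with values in $[0,1]$. Let it equal $1$ near the set $\{\frac1{2m}\le r\le1,\ \|y'\|,\|y''\|\le r\}$ and vanish outside $\{\frac1{4m}\le r\le2,\ \|y'\|,\|y''\|\le1.01r\}$. In the objective, $r_i$ and $z_i$ are understood to be multiplied by $\zeta(r_i,y_i)$. This changes nothing near $\Omega$, and ensures $\|z_i'\|,\|z_i''\|\le1.01$ everywhere.

For $t\in\mathbb R^J$, write $A_j=A(t_j)$, $A_0=1$ and $A_{J+1}=0$. Define

$$\pi=\sum_{j=1}^JA_j,\qquad N=\sum_{j=1}^JH(t_j)^2,\qquad\Lambda=h_1+\sum_{j=1}^{J-1}S(\pi-j+1)(h_{j+1}-h_j).$$

Thus $\Lambda$ is a convex combination of at most two consecutive $h_j$, and $\Lambda=h_j$ when $\pi=j-1$. Let

$$\Phi(t,r,y)=\Big[1-S\Big(\frac Nm-1\Big)\Big]\Lambda+\frac1m\sum_{j=1}^J\Big[U(t_j)-(A_{j-1}\gamma_j+A_{j+1})P(t_j)\Big]. \tag{18}$$

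Write $\Phi_j=\partial\Phi/\partial t_j$, and let $(r,y)$ be feasible. By (17), $\partial\Lambda/\partial\pi\le(\max S')/m$. Also $0\le\Lambda\le2$, and the derivative of the first bracket of (18) with respect to $t_j$ is $O(1/m)$. So there is an absolute constant $c_0$, independent of $U$, such that

$$m\Phi_j\le U'(t_j)+c_0. \tag{19}$$

Call $j$ *off* if $|t_j|<2$ and *on* if $t_j>6$. From (18) and (19),

$$m\Phi_j\le-1\quad\text{if $j$ is neither off nor on,} \tag{20}$$

$$m\Phi_j\le-(A_{j-1}\gamma_j+A_{j+1})\quad\text{if $j$ is off.} \tag{21}$$

Furthermore, $|\Phi_j|$ is bounded by an absolute constant, $\Phi_j=0$ for $t_j\ge7$, and $\Phi_j<0$ for $t_j\le-2$. Therefore, for some $c_3\ge1$,

$$\sum_jt_j\Phi_j\ge-c_3J. \tag{22}$$

Set $W=4c_3J$. Define $\varrho$ and $G$ on $[0,\infty)$ by $\varrho(0)=G(0)=0$ and

$$\varrho'(s)=1-S(s/W-2),\qquad G'(s)=S(s/W-1).$$

The vector $\tilde w=\varrho(\|w\|)w/\|w\|$ equals $w$ when $\|w\|\le2W$, and its norm never exceeds $3W$. Given orthonormal $u_1,\dots,u_J\in\mathbb R^D$, the objective is

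$$F(x)=\Phi(t,r,y)+G(\|w\|),\qquad t_j=m\,u_j^T\tilde w.$$

**Lemma 6.2.** *We have $F(x^0)-\inf_\Omega F=O(J/m)$. For each $\ell\ge2$, the $\ell$-th derivative of $F$ is bounded on the whole space by a constant that depends only on $\ell$ and $m$.*

*Proof.* We have $F(x^0)\le2$. On $\Omega$, the first term of (18) and $G$ are nonnegative, and each summand in (18) is bounded below by an absolute constant. This proves the first claim.

In the rest of the proof, bounds may depend on $m$ and on the order of differentiation. We first show that the derivatives of $\Phi$ of order at least two are bounded.

Consider the sums $\sum U(t_j)$, $\sum A_{j+1}P(t_j)$, $\pi$ and $N$. For $\ell\ge2$, the $\ell$-th derivative of each along a unit vector $e$ is $O(\sum_j|e_j|^\ell)=O(1)$.

By (15), near any point at most $m$ of the $\gamma_j$ are nonzero. So $\sum A_{j-1}\gamma_jP(t_j)$ has bounded derivatives.

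The first term of (18) vanishes where $N>2m$. Where $N\le2m$, at most $2m$ of the $t_j$ lie in $[4,5]$, so $\nabla\pi$ is bounded. There we also have $\|\nabla N\|=O(\sqrt N)$, and locally $\Lambda$ involves at most three of the $h_j$. Hence this term has bounded derivatives too.

Finally, $\|\nabla_t\Phi\|=O(\sqrt J)$. By scaling, the $\ell$-th derivatives of $\tilde w$ and of $G(\|w\|)$ are $O(W^{1-\ell})$. In the chain rule of order $\ell\ge2$, the only term containing a first derivative of $\Phi$ is thus $O(\sqrt J/W)=O(1)$. All other terms are bounded as well. □

### 6.3 Absence of Early KKT Points

**Lemma 6.3.** *If $x\in\Omega$ and $|t_J|<1$, there is $\hat x\in\Omega$ with $\|\hat x-x\|\le4$ and $\nabla F(x)^T(\hat x-x)\le-2^{-11}$.*

*Proof.* The variable $w$ is free. If $\|\nabla_wF(x)\|\ge\frac14$, a unit step in $w$ suffices. Assume from now on that $\|\nabla_wF(x)\|<\frac14$.

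Suppose that $G'(\|w\|)\ge\frac12$. Then $\|w\|>W$, so $0\le\varrho'/\varrho\le1/W$. By (22), the derivative of $F$ along $w/\|w\|$ is

$$G'+\frac{\varrho'}{\varrho}\sum_jt_j\Phi_j\ge\frac12-\frac14,$$

a contradiction. Hence $G'(\|w\|)<\frac12$. It follows that $\|w\|<2W$ and $\tilde w=w$ near $x$. Taking the component of $\nabla_wF$ along $u_j$, we get $m\Phi_j>-\frac34$ for every $j$.

By (20), every index is on or off. By (21), an off index is never followed by an on index. Since $J$ is off, there is $j$ such that $1,\dots,j-1$ are on and $j,\dots,J$ are off. Applying (21) to this $j$ gives $\gamma_j<1$, so $\beta_j<\frac78$. Let $i=i(j)$. The constraint $\xi_j(z_i)\ge0$ now yields

$$\alpha_j<1-2^{-8}. \tag{23}$$

Moreover, $N=0$ and $\pi=j-1$. For $l<j$ we have $P(t_l)=0$, and for $l>j$ we have $A_{l-1}=0$. So, with $w$ fixed,

$$F=h_j-\frac{P(t_j)}m\,\gamma_j+\text{constant}.$$

Define $\hat x$ by $\hat w=w$ and

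$$\hat r_l=\frac1{2m},\quad\hat y_l=\hat r_lz_l\quad(l\ne i),\qquad\hat r_i=1-\frac{m-1}{2m},\quad\hat y_i=\hat r_i(\sigma_j,\kappa_j).$$

Then $\hat x\in\Omega$. The $(r,y)$ part of a feasible point has norm at most $\sqrt3$, so $\|\hat x-x\|\le4$.

We differentiate along $\hat x-x$. The derivative of $\beta_j$ is $(\hat r_i/r_i)(1-\beta_j)\ge0$, so the term with $\gamma_j$ contributes a nonpositive amount. So does $\sum_{l>i}r_l$. By (23), $r_iV(\alpha_j)$ coincides near $x$ with the linear function $\frac12[(1-2^{-9})r_i-\sigma_j^Ty_i']$. Its derivative is therefore

$$-2^{-10}\hat r_i-r_iV(\alpha_j)\le-2^{-11}.\qquad\square$$

### 6.4 Proof of Theorem 6.1

*Scaling.* Put $R=\tau/\varepsilon$. We use the feasible set $R\Omega$, the barrier $B(x/R)$, the initial point $Rx^0$ and the objective

$$f(x)=2^{14}\tau F(x/R).$$

If $x$ is as in Lemma 6.3, then

$$\nabla f(Rx)^T(R\hat x-Rx)\le-8\tau<-\tau-\varepsilon\|R\hat x-Rx\|,$$

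so (4) fails at $Rx$. By Lemma 6.2, the initial gap is at most $c_4\tau J/m$ for some $c_4\ge1$. Choose

$$d=\lceil33\ln(32T^3)\rceil,\qquad m=\Big\lfloor\frac{\nu}{802\nu_1}\Big\rfloor,\qquad J=\Big\lfloor\frac{m\Delta}{c_4\tau}\Big\rfloor.$$

If $C$ is large enough, then $1\le m\le J\le T$. The integer $m$ has order $\nu$ for the ball and order $\nu/\ln T$ for the cube.

The $(q+1)$-th derivative of $f$ is bounded by $\varepsilon^{q+1}\tau^{-q}$ times a constant that depends only on $q$ and $m\le\nu$. By (13), this is at most $L$ if $K(q,\nu)$ is large enough. Together with Lemma 6.1, this shows that the problem belongs to $\mathcal P(q,L,\Delta,\nu)$ whenever (14) holds.

It remains to show that $J-1$ constraint calls do not suffice. We argue in the unscaled variables.

*A simulated run.* Draw all $\sigma_j$ and $\kappa_j$ independently and uniformly. Independently of them, draw a uniformly distributed orthonormal family $u_1,\dots,u_J$. Fix the random choices of the algorithm.

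Let $\Omega_k$ and $B_k$ be defined using only $\xi_1,\dots,\xi_k$, so that $\Omega\subset\Omega_k\subset\Omega_0$. Let $F_k$ be obtained from $F$ by replacing with zero the vectors $u_j,\kappa_j$ for $j>k$ and $\sigma_j$ for $j>k+1$.

In the *simulated run*, the $k$-th constraint call is answered using $\Omega_k$ and $B_k$. Evaluations made after exactly $k$ calls are answered using $F_k$. The run is stopped, with output $x^0$, if it attempts more than $T$ evaluations or more than $J-1$ calls.

Consider the following events.

- (a) The inequalities (14) hold.
- (b) For every $j$, each evaluation point or output produced before a $j$-th call is made has $|t_j|<1$ and $\beta_j\le\frac14$.
- (c) For all $j>k$, the point involved in the $k$-th call, if it lies in $\Omega_0$, has $\sigma_j^Tz_i'\le\frac14$ for every $i$. This point is the query of a barrier call or the minimizer returned by a subproblem call.

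The part of the simulated run before the $j$-th call is a function of $\sigma_1,\dots,\sigma_j$ and of $\kappa_l,u_l$ for $l<j$. The part up to and including the answer to call $j-1$ does not depend on $\sigma_j$.

For a fixed $e$ with $\|e\|\le1.01$, Hoeffding's inequality gives $\operatorname{Prob}(\sigma_j^Te>\frac14)\le\exp(-d/33)$, and likewise for $\kappa_j$. Events (a)–(c) contain at most

$$J^2+(T+1)J+mJ^2\le4T^3$$

conditions of this form. By the choice of $d$, the probability that one of them fails is at most $1/8$.

Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. So each $t_j$ in (b) has second moment at most $9m^2W^2/(D-J)$. By Chebyshev's inequality, for $D$ large enough all the conditions $|t_j|<1$ hold except with probability $1/8$. Thus (a)–(c) hold together with probability at least $3/4$.

*The simulated run is the true run.* Assume (a)–(c), and consider an evaluation made after exactly $k$ calls. By (b), near the query point we have

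$$U(t_j)=H(t_j)=A_j=\gamma_j=0\quad\text{for all } j>k.$$

Hence $\pi\le k$ there, and $\Lambda$ involves only $h_1,\dots,h_{k+1}$. So $F=F_k$ near that point, and the answer is correct.

Now consider the $k$-th call. A point outside $\operatorname{int}\Omega_k$ is also outside $\operatorname{int}\Omega$, and a function that is infinite on $\Omega_k$ is infinite on $\Omega$. In the remaining cases, (c) and (16) give $\xi_j(z_i)\ge2$ at the point involved, for all $j>k$ and all $i$.

For a barrier call, this means that $B=B_k$ near the query. For a subproblem call, it means that the lexicographically first minimizer on $\Omega_k$ belongs to the smaller set $\Omega$, and that no omitted constraint is active there. In both cases the answer is correct.

So the two runs coincide. No $J$-th call is made, and (b) shows that the output has $|t_J|<1$. By Lemma 6.3, it is infeasible or violates (4).

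Averaging over the random choices of the algorithm, we obtain one problem satisfying (14) on which the algorithm fails with probability at least $3/4$. □

### 6.5 Conclusions from the Lower Bound

In the range (13), Algorithms 3.1 and 3.2 solve every problem of $\mathcal P(q,L,\Delta,\nu)$ with

$$O(\nu\Delta/\tau)\ \text{ constraint calls}\qquad\text{and}\qquad O\big(L^{1/q}\Delta\,\varepsilon^{-(q+1)/q}\big)\ \text{ evaluations},$$

where the second constant depends on $q$. The first bound is optimal by Theorem 6.1. The second is optimal by [6], already for $\Omega=\mathbb R^n$. So one method is optimal for both resources at once.

If the dependence on $\nu$ is ignored, the restriction that links $\tau$ to $\varepsilon$ can be removed.

**Corollary 6.1.** *Fix $q$, $L$, $\Delta$ and $\nu\ge C$. Consider algorithms that succeed with probability at least $1/2$ and whose number of evaluations is bounded independently of the dimension. For small $\varepsilon>0$ and $\tau\ge0$, the optimal worst-case number of constraint calls needed to find an $(\varepsilon,\tau)$-KKT point in $\mathcal P(q,L,\Delta,\nu)$ is*

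$$\Theta\big(\min\{\tau^{-1},\ \varepsilon^{-(q+1)/q}\}\big).$$

*Proof.* For the lower bound, apply Theorem 6.1 with $\tau$ replaced by $\max\{\tau,K(q,\nu)L^{-1/q}\varepsilon^{(q+1)/q}\}$. Theorem 4.1 gives the upper bound $O(\tau^{-1})$.

For the other upper bound, use constrained regularization as in [4, 7]. Let $x^{k+1}$ minimize $\mathcal T_{x^k}(x)+2L\|x-x^k\|^{q+1}$ on $\Omega$, and let $\ell=\|x^{k+1}-x^k\|$. By (10), $f$ decreases by at least $L\ell^{q+1}$, and $x^{k+1}$ is a $((2q+3)L\ell^q,0)$-KKT point. Hence $O(\varepsilon^{-(q+1)/q})$ subproblem calls suffice. □

Take $q=1$. For the test $\chi(x)\le\varepsilon$, the optimal number of calls is $\Theta(\varepsilon^{-1})$. For the test $\|g_P(x)\|\le\varepsilon$ it is $\Theta(\varepsilon^{-2})$, because one further projection turns such an $x$ into the $((1+L)\varepsilon,0)$-KKT point $x+g_P(x)$. The two tests have the same evaluation complexity, but their demands on the constraints differ by a factor of order $1/\varepsilon$.

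## 7 Final Remarks

The strategy of [1] rests on the expectation that most iterations can avoid expensive work with the constraints. The results above show when this can be guaranteed. The relevant quantity is the complementarity tolerance, and the price is of order $\nu$ constraint calls for each decrease of $\tau$ in the objective.

The lower bound concerns an oracle model. It does not bound the arithmetic cost of a method that reads an explicit constraint matrix, and the polyhedra that it uses have many free variables. We have not removed the logarithmic loss for polyhedra. We have also not determined the exact dependence on $\nu$ when $\tau$ lies below the range (13). The analysis assumes exact arithmetic and an interior starting point, and the practical behavior of the method has not been tested.
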